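\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\def\RR{{\mathbb R}}
\def\E{{\mathbf E}}
\def\eps{\varepsilon}
\def\prf{\noindent{\bf Proof. }}
\def\qed{\hspace{.1in}{$\blacksquare$}\medskip}

\title{On strict convergence of gradient-like stochastic approximations without spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We determine the rates at which errors, or step sizes, have to decay for a \L ojasiewicz inequality and an angle condition to force a stochastic approximation to converge. No spectral assumption is needed.
\end{abstract}

\section{Introduction}
A Robbins--Monro algorithm driven by a vector field $F$ on $\RR^m$ is a recursion
\begin{equation}\label{eq:RM}
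x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}).
\end{equation}
Throughout, $(\gamma_n)$ is deterministic, positive and nonincreasing with $\sum_n\gamma_n=\infty$, and $(U_n)$ is a martingale difference sequence bounded in $L^2$.

Suppose that $F$ has a $C^1$ strict Lyapounov function $V$. The equilibria may form a continuum, and one asks whether a bounded $(x_n)$ has a single limit point. For the equation $\dot x=F(x)$ this is so \cite{Loja,Lageman,Chill09} as soon as, near one limit point $p$,
\begin{equation}\tag{$H_\theta$}
|V(x)-V(p)|^{1-\theta}\le c_0\|\nabla V(x)\|,\quad
|\langle\nabla V(x),F(x)\rangle|\ge c_1\|\nabla V(x)\|\|F(x)\|,
\end{equation}
with $c_0,c_1>0$ and $0<\theta\le1/2$. These are the {\em \L ojasiewicz inequality} and the {\em angle condition} at $p$.

Bena\"{\i}m (\cite{B16}, Theorem 3.3) carried this over to a pseudotrajectory $X$ under two more assumptions. The errors must decay at an exponential rate $e(X)<0$, as they do for $\gamma_n=A/n$, and the Sacker--Sell spectrum of the limit set must leave a gap in $]e(X),0[$. In this note we remove the second assumption and replace the first by a polynomial decay with optimal exponent. For algorithms, our main result gives the following.

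\begin{theorem}\label{th:illustr}
Assume that $DF$ is locally Lipschitz and that $\sum_n\gamma_n^{4/3}<\infty$. Then, almost surely, if $(x_n)$ is bounded and $(H_\theta)$ holds for some $\theta$ at one of its limit points, $(x_n)$ converges.
\end{theorem}
For $\gamma_n=An^{-a}$ this covers $3/4<a\le1$, and the proof also covers $a=3/4$. The range cannot be extended.

\begin{theorem}\label{th:illustr2}
Let $\gamma_n=n^{-a}$ with $0<a<3/4$. There are a field $F$ on $\RR^2$ with Lipschitz Jacobian, a $C^1$ strict Lyapounov function satisfying $(H_\theta)$ at every point for some $\theta$, and a uniformly bounded noise, such that $(x_n)$ is bounded and, with positive probability, accumulates on a whole circle.
\end{theorem}

Convergence without spectral assumption is known when $\|F\|$ is also {\em comparable} to $\|\nabla V\|$. Huang and Tak\'a\v{c} \cite{HT} treat deterministic perturbations and Tadi\'c \cite{Tadic} treats stochastic gradients. Dereich and Kassing \cite{DK} allow any drift comparable to $-\nabla V$ in size and direction. They reach $a>2/3$ when $\nabla V$ is locally Lipschitz and the noise has enough moments; see also \cite{DK2}. We do not improve their range in that situation. These arguments absorb the noise in a dissipation of order $\|\nabla V\|^2$, which $(H_\theta)$ does not provide: think of $F=-g\nabla V$ with $g\ge0$ vanishing somewhere. Theorem \ref{th:illustr2} shows that the critical exponent is then different. Under $(H_\theta)$ alone we know of no result beyond \cite{B16}.

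\paragraph{Outline} Section \ref{sec:background} fixes the notation. Section \ref{sec:main} contains the main result (Theorem \ref{th:main}) and derives it from a finite time substitute for shadowing, which is proved in Section \ref{sec:shadow}. Section \ref{sec:nonconv} shows that the exponents are optimal (Theorem \ref{th:nonconv}).

\section{Notation and preliminaries}\label{sec:background}
Let $F$ be a complete $C^1$ vector field on $\RR^m$ with flow $\Phi$. For $0<\alpha\le1$ we call $F$ of class $C^{1,\alpha}$ if $DF$ is locally $\alpha$-H\"older, and $C^{1,0}$ means $C^1$. A function $V$ is a {\em strict Lyapounov function} if it strictly decreases along nonconstant orbits. Balls $B(x,\rho)$ are closed, $C$ and $c$ are positive constants that may change from line to line, and
$$V^+_\rho(x)=\max_{B(x,\rho)}V,\qquad V^-_\rho(x)=\min_{B(x,\rho)}V.$$

For a continuous $X:\RR^+\to\RR^m$, we write ${\cal L}(X)$ for the set of its limit points at infinity, and
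$$\eps_X(t)=\sup_{0\le h\le1}\|X(t+h)-\Phi_h(X(t))\|,$$
$$\Delta(s,t)=\sup_{s\le u\le t}\Big\|X(u)-X(s)-\int_s^uF(X)\Big\|.$$
Thus $X$ is an {\em asymptotic pseudotrajectory} in the sense of \cite{BH96} when $\eps_X\to0$, and $e(X)=\limsup t^{-1}\log\eps_X(t)$. The function $\Delta$ is subadditive, and passing to a subinterval at most doubles it. If $X$ is bounded, Gronwall's lemma gives
\begin{equation}\label{eq:equiv}
c\,\eps_X(t)\le\Delta(t,t+1)\le C\eps_X(t).
\end{equation}

\begin{lemma}\label{lem:V}
Let $V$ be a $C^1$ strict Lyapounov function. If $X$ is bounded and $\sum_k\Delta(k,k+1)<\infty$, then $V(X(t))$ converges.
\end{lemma}
\prf For $0\le h\le1$ we have $V(X(t+h))\le V(X(t))+C\eps_X(t)$. By (\ref{eq:equiv}), $\sup_{t\ge s}V(X(t))\le V(X(s))+o(1)$ as $s\to\infty$. So the upper and lower limits agree. \qed

\begin{example}[Robbins--Monro algorithm]\label{ex:RM}{\rm
Let $\tau_n=\gamma_1+\dots+\gamma_n$ and let $X$ be the piecewise affine path with $X(\tau_n)=x_n$, as in \cite{B99}. On $[\tau_n,\tau_{n+1}[$ put $\bar X=x_n$, $\bar\gamma=\gamma_{n+1}$ and $\bar U=U_{n+1}$, so that $\dot X=F(\bar X)+\bar U$. If $(x_n)$ is bounded, then $\Delta\le CD$ with a finite random $C$, where
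$$D(s,t)=\sup_{s\le u\le t}\Big\|\int_s^u\bar U\Big\|+\int_s^t\bar\gamma\,(1+\|\bar U\|).$$
By Doob's inequality,
\begin{equation}\label{eq:Doob}
\E D(s,t)\le C\Big(\sqrt{\bar\gamma(s)(t-s)}+\bar\gamma(s)(t-s)\Big).
\end{equation}
}\end{example}

\section{Strict convergence without spectral gap}\label{sec:main}
\begin{theorem}\label{th:main}
Let $0<\theta\le1/2$ and $0\le\alpha\le1-\theta$. Let $F$ be of class $C^{1,\alpha}$, with a $C^1$ strict Lyapounov function $V$.
\begin{description}
\item[(i)] Let $X$ be bounded, with $\eps_X\le\eps$ for a positive nonincreasing function $\eps$ such that
$$\int_0^\infty\eps(t)^{\frac{\alpha+\theta}{1+\alpha}}\,dt<\infty.$$
If $(H_\theta)$ holds at some $p\in{\cal L}(X)$, then $X(t)\to p$.
\item[(ii)] Let $(x_n)$ be given by (\ref{eq:RM}), with
$$\sum_n\gamma_n^{\,1+\frac{\alpha+\theta}{2+\alpha}}<\infty.$$
Almost surely, if $(x_n)$ is bounded and $(H_\theta)$ holds at one of its limit points $p$, then $x_n\to p$.
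\end{description}
\end{theorem}

We do not look for an orbit that shadows $X$. We use instead that $V$ decreases along every curve whose direction is close to that of $F$. A {\em $\kappa$-curve} is a piecewise $C^1$ curve $Y$ along which $\dot Y$ and $F(Y)$ are nonzero and make an angle at most $\kappa$. Call $(F,V)$ a {\em $\kappa$-pair} if $F$ is $C^1$, $V$ is continuous, and
\begin{description}
\item[(a)] $V$ strictly decreases along every $\kappa$-curve;
\item[(b)] $V(x)=0$ whenever $F(x)=0$ and $DF(x)\ne0$.
\end{description}
The key fact is that an accumulated error of size $\rho$ cannot make $V$ increase, beyond moving the endpoints by $O(\rho)$, before a time of order $\rho^{-\alpha}$.

\begin{proposition}\label{prop:key}
Given $m$, $0<\kappa\le1$ and $0\le\alpha\le1$, there is $0<\eta\le1$ with the following property. Let $(F,V)$ be a $\kappa$-pair on $\RR^m$. Let $\omega>0$ be a global $\alpha$-H\"older constant for $DF$ (for $\alpha=0$, a bound for $\|DF\|$). Let $X$ be continuous and $\dot Z=F(X)$ on $[0,S]$. If $\rho>0$,
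$$\sup\|X-Z\|\le\eta\rho\quad\mbox{and}\quad S\omega\rho^\alpha\le\eta,$$
then $V_\rho^-(Z(S))\le V_\rho^+(Z(0))$.
\end{proposition}

\paragraph{Cutting a path} The following construction is used twice. Let $\ell=10/\kappa$, $\dot Z=F(X)$ and $\|X-Z\|\le\rho$ on $[0,S]$. Let $M$ be positive and continuous with $M(x)\ge\max_{B(x,2\ell\rho)}\|DF\|$. Call $x$ {\em fast} if $\|F(x)\|\ge2\ell^2\rho M(x)$. In that case $\|F-F(x)\|\le\|F(x)\|/\ell$ on $B(x,2\ell\rho)$.

Set $s_0=0$. Let $t_i$ be the first time in $[s_i,S]$ at which $Z$ is fast, or $S$ if there is none. Let $s_{i+1}$ be the first later time at which $\|Z-Z(t_i)\|=\ell\rho$. If there is none, stop and put $N=i$. As $Z$ is Lipschitz, $N$ is finite. Moreover:
\begin{description}
\item[(C1)] $Z$ is not fast on $[s_i,t_i[$;
\item[(C2)] for $i<N$, each segment from $B(Z(t_i),\rho)$ to $B(Z(s_{i+1}),\rho)$ is a $\kappa$-curve of length at least $\ell\rho/2$;
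\item[(C3)] $\|Z(S)-Z(t_N)\|\le\ell\rho$.
\end{description}
Indeed the angle in (C2) is at most $2\arcsin(1/\ell)+\arcsin(2/\ell)<\kappa$.

\paragraph{Proof of Theorem \ref{th:main}} We may take $V(p)=0$ and $c_1\le1$.

{\em Step 1: localization.} Let $\chi\ge0$ be smooth, equal to $1$ on a ball $B(p,\delta_0)$, and compactly supported where $(H_\theta)$ holds. In Steps 1 and 2 we replace $F$ by $\chi F$. Then $DF$ is bounded, $\omega$ is finite, and
\begin{equation}\label{eq:angle}
\langle\nabla V,F\rangle\le-c_1\|\nabla V\|\|F\|\quad\mbox{on }\RR^m.
\end{equation}
We check that $(F,V)$ is a $\kappa$-pair for $\kappa=c_1/4$. Along a $2\kappa$-curve, $\frac{d}{dt}V(Y)\le-\frac{c_1}2\|\nabla V(Y)\|\|\dot Y\|$. If $Y$ is a $\kappa$-curve and $h>0$ is small, the segment from $\Phi_{h^2}(Y(t))$ to $Y(t+h)$ is a $2\kappa$-curve. Hence $V(Y(t+h))\le V(\Phi_{h^2}(Y(t)))<V(Y(t))$, which is (a).

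If $F(x)=0$ and $w=DF(x)v\neq0$, apply (\ref{eq:angle}) at $x\pm hv$ and let $h\to0$. This gives $\pm\langle\nabla V(x),w\rangle\le-c_1\|\nabla V(x)\|\|w\|$. So $\nabla V(x)=0$, and (b) follows from the \L ojasiewicz inequality.

As in \L ojasiewicz's argument, put
$$W=\frac{4c_0}{c_1\theta}\,{\rm sgn}(V)|V|^\theta.$$
This function is locally $\theta$-H\"older. Along a $\kappa$-curve $V$ vanishes at most once, and elsewhere $\frac d{dt}W(Y)\le-2\|\dot Y\|$.

{\em Step 2: a displacement bound.} We claim that if $X([s,t])\subset B(p,\delta_0)$, $0<d\le1$ and $\Delta(s,t)\le d$, then
\begin{equation}\label{eq:disp}
\|X(t)-X(s)\|\le W(X(s))-W(X(t))+C\big(d^\theta+(t-s)d^{\alpha+\theta}\big).
\end{equation}
Let $\rho=2d/\eta$. Divide $[s,t]$ into at most $1+C(t-s)d^\alpha$ intervals of length at most $\eta/(\omega\rho^\alpha)$. Write one of them as $[0,S]$, and let $Z(u)=X(0)+\int_0^uF(X)$, so that $\|X-Z\|\le\eta\rho$. Cut $Z$ as above, with $M$ constant. Since $W$ is an increasing function of $V$, Proposition \ref{prop:key} and (C2) give
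$$W^-_\rho(Z(t_i))\le W^+_\rho(Z(s_i)),\qquad W^+_\rho(Z(s_{i+1}))\le W^-_\rho(Z(t_i))-\ell\rho.$$
Summing and using (C3), we get $N\ell\rho\le W(X(0))-W(X(S))+Cd^\theta$. By (C1), $\|\dot Z\|\le Cd$ on the intervals $[s_i,t_i[$. Therefore
$$\|X(S)-X(0)\|\le W(X(0))-W(X(S))+C(d^\theta+Sd).$$
Adding these bounds gives (\ref{eq:disp}), because $d\le d^{\alpha+\theta}$.

{\em Step 3: choice of the blocks.} Put $g=\eps^{1/(1+\alpha)}$ in case (i) and $g=\bar\gamma^{1/(2+\alpha)}$ in case (ii). In both cases $g$ is nonincreasing and $\int g^{\alpha+\theta}<\infty$. Choose $T_0$ with $g(T_0)\le1$, and set
$$g_j=g(T_j),\qquad T_{j+1}=T_j+g_j^{-\alpha},\qquad\Delta_j=\Delta(T_j,T_{j+1}).$$
If $g_{j+1}\ge g_j/2$, then $g_j^\theta\le2\int_{T_j}^{T_{j+1}}g^{\alpha+\theta}$. Along the other indices $g_j$ decreases geometrically. Hence $\sum_jg_j^\theta<\infty$.

In case (i), (\ref{eq:equiv}) gives $\Delta_j\le Cg_j$, and $\eps$ is integrable. So
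\begin{equation}\label{eq:sums}
\sum_j\big(\Delta_j^\theta+(T_{j+1}-T_j)\Delta_j^{\alpha+\theta}\big)<\infty,\qquad\sum_k\Delta(k,k+1)<\infty.
\end{equation}
In case (ii), (\ref{eq:Doob}) gives $\E D(T_j,T_{j+1})\le Cg_j$ and $\E D(k,k+1)\le C\bar\gamma(k)^{1/2}$. The latter is summable since $\frac{\alpha+\theta}{2+\alpha}\le\frac12$. By Jensen's inequality, (\ref{eq:sums}) holds almost surely on the event that $(x_n)$ is bounded.

{\em Step 4: conclusion.} By Lemma \ref{lem:V}, $W(X(t))\to W(p)=0$. Suppose $X$ does not converge to $p$. Then there are $0<\delta\le\delta_0$ and intervals $[s,t]$, with $s\to\infty$ and $X(s)\to p$, such that $X([s,t])\subset B(p,\delta)$ and $\|X(t)-p\|=\delta$. Apply (\ref{eq:disp}) to each $[s,t]\cap[T_j,T_{j+1}]$, with $d=2\Delta_j+g_j$, and sum. By (\ref{eq:sums}), $\|X(t)-X(s)\|\to0$, a contradiction. \qed

\paragraph{Proof of Theorem \ref{th:illustr}} Condition $(H_\theta)$ persists when $\theta$ is decreased, so it is enough to treat $\theta=1/k$ for $k\ge2$. Apply Theorem \ref{th:main} (ii) with $\alpha=1-\theta$. The exponent there is $1+\frac1{3-\theta}>\frac43$, so $\gamma_n=An^{-3/4}$ is also admissible. \qed

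\paragraph{Discussion of the assumptions in Theorem \ref{th:main}}
The case $\alpha=0$ is elementary, since Proposition \ref{prop:key} then reduces to Gronwall's lemma. It applies whenever $e(X)<0$, and so it removes the spectral assumption from Theorems 3.3 and 4.2 of \cite{B16}. The convergence rates of \cite{B16} are retained. Indeed, once ${\cal L}(X)$ is known to be an equilibrium, its spectrum is finite and the gap exists.

However, for errors $O(t^{-b})$ this case requires $b>1/\theta$, and $\theta$ may be arbitrarily small. The use of $\alpha>0$ is what gives conditions free of $\theta$. When $DF$ is locally Lipschitz, the choice $\alpha=1-\theta$ shows that $\eps_X(t)=O(t^{-2})$ always suffices. By Theorem \ref{th:nonconv}, no smaller exponent does.

Theorem \ref{th:nonconv} also shows that both exponents in Theorem \ref{th:main} are optimal for each $(\alpha,\theta)$ with $\alpha+\theta\le1$. For a fixed pair with $\alpha+\theta>1$, we can only apply Theorem \ref{th:main} with $1-\theta$ in place of $\alpha$, and we do not know the exact exponent. Nor do we claim optimality for analytic $F$ and $V$.

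\section{A substitute for shadowing}\label{sec:shadow}
We now prove Proposition \ref{prop:key}. Shadowing by true orbits over polynomially long times is closely tied to hyperbolicity; see Tikhomirov \cite{Tikh}. Here we only compare values of $V$, and the absence of closed $\kappa$-curves takes the place of hyperbolicity.

A dilation reduces the statement to $\rho=1$. If $\alpha=0$, the orbit of $Z(0)$ stays within $\eta(e^\eta-1)$ of $Z$, which is enough. Let $\alpha>0$. We argue by induction on $m$, the case $m=0$ being trivial.

\paragraph{Reductions} It suffices to treat paths along which
\begin{equation}\label{eq:slow}
\|F(Z)\|\le2\ell^2(\|DF(Z)\|+2\ell\omega).
\end{equation}
Indeed, cut an arbitrary path with $M=\|DF\|+2\ell\omega$. The special case applies on each $[s_i,t_i]$. With (C2) and (C3) it gives $V^-_{\ell+1}(Z(S))\le V^+_1(Z(0))$, and one more dilation gives the proposition.

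Suppose then that there is a sequence of counterexamples satisfying (\ref{eq:slow}), with $\sup\|X-Z\|\to0$ and $S\omega\to0$. We omit the index and extract subsequences freely. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this sequence, uniformly in the points and times involved. We reach a contradiction if we find $q'\in B(Z(0),1)$ and $q''\in B(Z(S),1)$ with $V(q'')\le V(q')$.

If $S\max\|DF(Z)\|$ stays bounded, Gronwall's lemma shows that the orbit of $Z(0)$ stays within $o(1)$ of $Z$, and we are done. Otherwise rescale time so that $\max\|DF(Z)\|=1$. This leaves $S\omega$ unchanged. Now $S\to\infty$, and $\|F(X)\|\le C$ by (\ref{eq:slow}). Place the origin at a point of the path where the maximum is attained. We may assume $DF(0)\to A$, with $\|A\|=1$.

Define $\Lambda$ by $\Lambda^\alpha=\sqrt{S/\omega}$. Then $\omega\Lambda^\alpha=S\Lambda^{-\alpha}\to0$, so
\begin{equation}\label{eq:lin}
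DF=A+o(1)\mbox{ on }B(0,\Lambda),\qquad S=o(\Lambda).
\end{equation}
We now replace $\omega$ by the larger number $\Lambda^{-\alpha}$, for which $S\omega\to0$ still holds. The path lies in $B(0,CS)$, and so do the curves built below. There are three cases.

\paragraph{Case 1: $A$ has an eigenvalue off the imaginary axis}
Write $\RR^m=E^c\oplus E^h$ with $E^h=E^s\oplus E^u\ne\{0\}$, and $x=x^c+x^h$. Fix $\nu>0$ such that the eigenvalues on $E^h$ have $|{\rm Re}|>3\nu$. Let $\chi\ge0$ be smooth, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Put $f=\chi(\cdot/\Lambda)(F-A)$ and $\hat F=A+f$. Then $f$ is bounded, $Df=o(1)$, $Df$ has H\"older constant $O(\omega)$, and $\hat F=F$ on $B(0,\Lambda/2)$.

We use the global centre manifold theorem \cite{Vdb}. For $f$ bounded and $C^1$ with $\sup\|Df\|$ small, and for each $c\in E^c$, there is a unique orbit $x(t,c)$ of $\hat F$ with $x^c(0,c)=c$ and $\sup_te^{-\nu|t|}\|x(t,c)\|<\infty$. It is $C^1$ in $c$, with $\|\partial_cx\|\le Ce^{\nu|t|}$. The graph of $\psi(c)=x^h(0,c)$ is invariant, and $\|D\psi\|\le C\sup\|Df\|=o(1)$.

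The difference $\partial_cx(t,c)-\partial_cx(t,c')$ solves the variational equation with a forcing term $O(\omega\|c-c'\|^\alpha e^{2\nu|t|})$, and its $E^c$ component vanishes at $t=0$. The variation of constants map is also a contraction for the weight $e^{-2\nu|t|}$. Hence $D\psi$ has H\"older constant $O(\omega)$.

Take the coordinates $c=x^c$, $h=x^h-\psi(x^c)$, whose Jacobian is $I+o(1)$. Let $G(c)=\hat F^c(c+\psi(c))$. By invariance of the graph, $\hat F$ reads in these coordinates
\begin{equation}\label{eq:prod}
G(c)+Ah+o(\|h\|).
\end{equation}
In particular $h$ is bounded along the path. For bounded $h$ the two components of the field are, more precisely,
$$G(c)+K(c)h+O(\omega),\qquad J(c)h+O(\omega),$$
where $K=o(1)$ and $J=A|_{E^h}+o(1)$ have H\"older constants $O(\omega)$.

{\em The reduced path.} Let $(c(t),h(t))$ and $(\bar c(t),\bar h(t))$ be the coordinates of $Z(t)$ and $X(t)$. They differ by $o(1)$, and $D\psi(c)-D\psi(\bar c)=O(\omega)$. Therefore
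$$\dot h=J(\bar c)\bar h+O(\omega),\qquad\dot c=G(\bar c)+Q\dot h+O(\omega),\qquad Q=(KJ^{-1})(\bar c).$$
The matrix $Q$ is $o(1)$ and varies by $O(\omega)$ on unit time intervals, while $h$ and $\dot h$ are bounded. Freezing $Q$ on these intervals and summing by parts gives $\int_0^tQ\dot h=O(\sup\|Q\|+S\omega)=o(1)$. Thus
\begin{equation}\label{eq:red}
\bar c(t)=c(0)+\int_0^tG(\bar c)+o(1)\quad\mbox{on }[0,S].
\end{equation}
Also $\dot h=Ah+o(1)$, with $h$ bounded and $S\to\infty$. So the $E^u$ component of $h(0)$ and the $E^s$ component of $h(S)$ are $o(1)$.

The field $\chi(4c/\Lambda)G(c)$ and the function $\tilde V(c)=V(c+\psi(c))$ form a $\kappa/2$-pair on $E^c$. For (a), its $\kappa/2$-curves lift to $\kappa$-curves of $F$. For (b), the derivative of this field vanishes wherever the cutoff does, and its other zeros lift to zeros of $F$, at which $DF\neq0$ by (\ref{eq:lin}). Its Jacobian has H\"older constant $O(\omega)$.

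Fix $\tau\ge1$. By (\ref{eq:red}), the induction hypothesis eventually applies on $[\tau,S-\tau]$ with any fixed $\rho$. It gives points
$$c'=c(\tau)+o(1),\qquad c''=c(S-\tau)+o(1),\qquad\tilde V(c'')\le\tilde V(c').$$

{\em The two ends.} Let $h_0$ be the $E^s$ component of $h(0)$, and let $\Psi$ be the flow of $G$. Since $DG=A|_{E^c}+o(1)$, we have $\|G(\Psi_t(c))\|\le Ce^{\nu|t|}\|G(c)\|$. By (\ref{eq:red}), $\Psi_{-\tau}(c')=c(0)+o(1)$.

Suppose $G(c')\ne0$. For a small fixed $\lambda>0$, let $\sigma$ be the first time in $[\tau,\infty[$ with $\|e^{\sigma A}h_0\|\le\lambda\|G(c')\|$. Consider the curve with coordinates
$$\big(\Psi_{t-\sigma}(c'),\ \min(1,\sigma-t)\,e^{tA}h_0\big),\qquad0\le t\le\sigma.$$
Its velocity is $G(c)+Ah$, except on $[\sigma-1,\sigma]$, where the relative error is $O(\lambda)$. By (\ref{eq:prod}) it is a $\kappa$-curve, and it ends at $(c',0)$. If $\sigma>\tau$, then $\|G(c')\|\le Ce^{-3\nu\sigma}$. So in all cases $\|\Psi_{-\sigma}(c')-\Psi_{-\tau}(c')\|\le Ce^{-2\nu\tau}$, with $C$ independent of $\tau$.

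If $G(c')=0$, use instead the curve $(c',e^{tA}h_0)$, $t\ge0$, and the continuity of $V$. Either way we obtain $q'$ within $Ce^{-2\nu\tau}+o(1)$ of $Z(0)$, with $V(q')\ge\tilde V(c')$. Reversing time gives $q''$ equally close to $Z(S)$, with $V(q'')\le\tilde V(c'')$. A large $\tau$ settles this case.

\paragraph{Case 2: $A$ has imaginary spectrum and rank at least $2$}
There are arbitrarily small matrices $P$ such that $(I+P)A$ has a nonzero imaginary eigenvalue. If $A$ is not nilpotent, take $P=0$. Otherwise the range of $A$ contains independent vectors $v,w$ with $Av=0$ and $Aw=\iota v$, where $\iota\in\{0,1\}$. Choose $P=O(\delta)$ with $APv=-\delta w$ and $APw=\delta v$. Then $A(I+P)$, and hence $(I+P)A$, has the eigenvalues $\pm i\sqrt{\delta(\iota+\delta)}$.

A periodic orbit of $(I+P)A$ is a closed $\kappa/2$-curve of the linear field $A$. Since $F(0)=O(1)$, a large fixed dilate of it is a closed $\kappa$-curve of $F$, by (\ref{eq:lin}). This contradicts (a).

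\paragraph{Case 3: $A$ is nilpotent of rank $1$}
This is the only remaining possibility. Choose an orthonormal basis with $Aq=q_2e_1$, and put $y=F_1$. Since $\nabla y=e_2+o(1)$, the functions $(q_1,y(q),q_3,\dots,q_m)$ are coordinates with Jacobian $I+o(1)$. Let $\pi$ be the projection onto $\{y=0\}$ along $e_2$, so that $D\pi=I-e_2e_2^T+o(1)$. Set $R=F\circ\pi$ and $r=R_2$. Then $R_1=0$, $R$ is $o(1)$-Lipschitz, and
\begin{equation}\label{eq:shear}
F=ye_1+R+o(|y|).
\end{equation}
Write $x(t)=Z_1(t)$ and $y(t)=y(X(t))$, so that $\dot x=y$. The path thus moves right or left according to the sign of $y$, and true orbits turn according to the sign of $r$. The difficulty is that the errors can make the path turn the wrong way.

The setting has two symmetries. Changing the signs of $F,V,t,e_2$ reverses time and preserves $r$. Changing the signs of $e_1,e_2$ changes those of $x,y,r$.

\medskip
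{\em Step 1: $\|R\|\le C|r|$.} Otherwise there are points $q$ with $y(q)=0$ and $R(q)/\|R(q)\|\to e$, where $e\perp e_1,e_2$. The fields $\xi\mapsto F(q+\|R(q)\|\xi)/\|R(q)\|$ converge locally uniformly to $\xi_2e_1+e$. Let $\xi_2(t)$ oscillate between $\pm1/\lambda$ with slopes $\pm\lambda$, and let
$$\dot\xi=\xi_2e_1+\dot\xi_2e_2+(1-2\lambda|\xi_2|)e.$$
This velocity has mean zero over a period, and its relative distance to $\xi_2e_1+e$ is at most $3\lambda$. For small $\lambda$ we get a closed $\kappa$-curve, contradicting (a).

Next, $y(Z)$ is bounded and has derivative $r(X)+o(1)$, while $r(X)$ varies by $o(1)$ on bounded time intervals. As $S\to\infty$, this forces $r(X)=o(1)$. Hence
\begin{equation}\label{eq:Rsmall}
R(X)=o(1),\qquad\dot Z=y(t)e_1+o(1),
\end{equation}
and $y(t)$ varies by $o(1)$ on bounded time intervals.

\medskip
{\em Step 2: three moves.} Fix $\lambda>0$ small compared with $\kappa$, and let $P^\pm=\{\pm y\ge\|R\|/\lambda\}$. Zeros of $F$ belong to both sets. Write $p\prec q$ if $q_1>p_1$ and $q-p=(q_1-p_1)(e_1+o(1))$.
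\begin{description}
\item[(M1)] Let $p\prec q$. If $p,q\in P^+$, then $V(q)<V(p)$. If $p,q\in P^-$, then $V(p)<V(q)$.
\item[(M2)] If $y(q)=0$, there are $q^\pm\in P^\pm$ within $C\|R(q)\|$ of $q$, such that $V(q^+)\le V(q^-)$ if $r(q)\ge0$, and $V(q^-)\le V(q^+)$ if $r(q)\le0$.
\item[(M3)] If $F(p)=0$, $y(q)=0$ and $p\prec q$, then $r(q)>0$.
\end{description}
For (M1) in $P^+$, join $p$ to $q$ by two segments in the new coordinates. Take $y$ with slope $\lambda$ and then $-\lambda$ as a function of the first coordinate, and take the remaining coordinates affine in it. As $R$ is $o(1)$-Lipschitz, $y>\|R\|/\lambda$ between the endpoints. By (\ref{eq:shear}) this is a $\kappa$-curve there. The case of $P^-$ is symmetric.

For (M2), take $q^\pm=q$ if $R(q)=0$. Otherwise, for bounded $t$,
$$y(\Phi_t(q))=t\,r(q)+o(\|R(q)\|),\qquad R(\Phi_t(q))=R(q)+o(\|R(q)\|).$$
By Step 1 we may take the two points $\Phi_{\pm T}(q)$, with $T$ a large constant.

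For (M3), note that $R(q)=o(\|q-p\|)$, so $p\prec q^\pm$. If $r(q)\le0$, we would get $V(p)>V(q^+)\ge V(q^-)>V(p)$.

\medskip
{\em Step 3: wrong turns are negligible.} Let $[s,t]$ be an interval on which $r(X)\ge0$. For $I=[t',t'']\subset[s,t]$, put $\mu(I)=\int_Ir(X)$ and $x_I=x(t'')-x(t')$. We claim that, if $\mu(I)\le1$,
\begin{equation}\label{eq:retrace}
\begin{aligned}
Z(t'')-Z(t')&=x_Ie_1+\int_IR(X)+o(1+|x_I|),\\
y(t'')-y(t')&=\mu(I)+o(1+|x_I|).
\end{aligned}
\end{equation}
Let $H=\partial_2F/\partial_2F_1$. Then $H_1=1$, $H=e_1+o(1)$, and $H$ has H\"older constant $O(\omega)$. Expanding $F$ between $\pi X$ and $X$ gives $F(X)=y(X)H(X)+R(X)+O(\omega)$. By Peano's theorem there is an integral curve $\Gamma$ of $H$ with $\Gamma(x(t'))=Z(t')$. The difference $u=Z-\Gamma\circ x$ satisfies
$$\dot u=R(X)+O(\omega(1+\|u\|)),\qquad u(t')=0.$$
By Step 1, $\int_I\|R(X)\|\le C$. Since $S\omega\to0$, it follows that $u(t'')=\int_IR(X)+o(1)$. This gives the first line of (\ref{eq:retrace}), and the second follows from $\nabla y=e_2+o(1)$.

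Call $I$ an {\em excursion} if $t'<t''$ and $x(t')=x(t'')=\min_Ix$. Then $y(t')\ge0\ge y(t'')$. So if $\mu(I)\le1$, (\ref{eq:retrace}) gives
\begin{equation}\label{eq:exc}
\mu(I)=o(1),\qquad y(t')=o(1),\qquad y(t'')=o(1).
\end{equation}
In fact (\ref{eq:exc}) holds for every excursion. If not, take a shortest one with $\mu(I)\ge1/2$. By the above, $\mu(I)>1$. If $x$ returns to its minimum inside $I$, split $I$ there. If it does not, raise the level slightly. Both give a shorter excursion with $\mu\ge1/2$, which is absurd.

Now let $\tau$ minimize $x$ on $[s,t]$, and put $b=x(t)-x(\tau)$. We claim that
\begin{equation}\label{eq:leg}
Z(t)-Z(\tau)=be_1+o(1+b),\qquad y(t)\ge-o(1)\ \mbox{ if }\tau<t.
\end{equation}
If $\tau<t$ and $y(t)<0$, then $t$ is the end of an excursion, so the second assertion follows from (\ref{eq:exc}).

For the first, let $E$ be the closed set of times $t'\in[\tau,t]$ with $x(t')=\min_{[t',t]}x$. It contains $\tau$ and $t$, we have $y\ge0$ on $E\setminus\{t\}$, and its gaps are excursions. Fix $0<\delta<1/2$. By (\ref{eq:exc}) we can divide $[\tau,t]$, at points of $E$, into intervals with $\mu\le2\delta$, all but the last having $\mu\ge\delta$.

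Each such interval $I=[t',t'']$ with $\mu(I)\ge\delta$ has $x_I\ge1$. Otherwise (\ref{eq:retrace}) gives $y(t'')\ge\delta-o(1)$. By (\ref{eq:Rsmall}), $I$ then contains $[t''-2/\delta,t'']$, and $y\ge\delta/2$ there. So $x(t''-2/\delta)\le x(t'')-1<x(t')$, contradicting $t'\in E$.

Hence there are at most $1+b$ intervals. Summing (\ref{eq:retrace}) over them gives $\|Z(t)-Z(\tau)-be_1\|\le(C\delta+o(1))(1+b)$. As $\delta$ is arbitrary, (\ref{eq:leg}) follows. By time reversal, with $b'=x(s)-x(\tau)$,
\begin{equation}\label{eq:leg2}
Z(s)-Z(\tau)=b'e_1+o(1+b'),\qquad y(s)\le o(1)\ \mbox{ if }s<\tau.
\end{equation}

\medskip
{\em Step 4: intervals of constant sign.} Suppose $r(X)$ does not change sign on $[s,t]$. We show that there are $q'=Z(s)+o(1)$ and $q''=Z(t)+o(1)$ with $V(q'')\le V(q')$. Moreover, if one end is within $o(1)$ of a given zero of $F$, that zero may be taken as the corresponding point.

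By symmetry let $r(X)\ge0$. We may assume that each of $b,b'$ either tends to $0$ or stays away from $0$. By (\ref{eq:Rsmall}), a point of the path where $\pm y\ge-o(1)$ is within $o(1)$ of $P^\pm$.
\begin{itemize}
\item If both tend to $0$, take $q'=q''$.
\item If only $b'$ does, then $y(\tau)\ge0$ and $y(s)=y(\tau)+o(1)$. With (\ref{eq:leg}), both ends are within $o(1)$ of $P^+$. Any such $q',q''\in P^+$ satisfy $q'\prec q''$, and (M1) applies.
\item If only $b$ does, argue in the same way in $P^-$.
\item If neither does, then $s<\tau<t$, so $q=X(\tau)$ has $y(q)=0$. Take any $q'\in P^-$ and $q''\in P^+$ within $o(1)$ of the ends. Then $q^-\prec q'$ and $q^+\prec q''$, so $V(q')>V(q^-)\ge V(q^+)>V(q'')$.
\end{itemize}

{\em Step 5: conclusion.} If $r(X)$ has no zero, Step 4 is enough. Otherwise let $\sigma_1$ and $\sigma_2$ be its first and last zeros. By Step 1 the points $\pi X(\sigma_i)$ are zeros of $F$, and by (b) $V$ vanishes at them. If $y(\sigma_1)$ and $y(\sigma_2)$ tend to $0$, Step 4 on $[0,\sigma_1]$ and on $[\sigma_2,S]$ gives $V(q')\ge0\ge V(q'')$.

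In the remaining case we may assume, by symmetry, that $y(\sigma)\ge c>0$ at a zero $\sigma$ of $r(X)$. Let $p=\pi X(\sigma)$. Within time $1$ of $\sigma$ we have $\dot Z=y(\sigma)e_1+o(1)$. Suppose $\sigma+1<S$. Then $r(X(\sigma+1))>0$ by (M3).

Let $t$ be the next zero of $r(X)$, or $S$ if there is none. By (\ref{eq:exc}), no excursion in $[\sigma+1,t]$ starts at $\sigma+1$, so $x$ is minimal at that time. Then (\ref{eq:leg}) gives $p\prec\pi X(t)$, and (M3) gives $r(X(t))>0$. Hence $t=S$, and (\ref{eq:leg}) holds on $[\sigma+1,S]$ with $\tau=\sigma+1$.

The same argument, after both symmetries, applies to $[0,\sigma-1]$ if $\sigma>1$. Altogether $Z(0)\prec Z(S)$, $x(S)-x(0)\ge c/2$, and $y\ge-o(1)$ at both ends. Now (M1) provides $q'$ and $q''$. This proves Proposition \ref{prop:key}. \qed

\section{Non convergence below the critical exponents}\label{sec:nonconv}
Paths that wind toward a circle are the classical source of counterexamples for gradient dynamics; see \cite{PdM} and, with noise, \cite{DK2}. In ours, $(H_\theta)$ holds everywhere. The errors carry the path across narrow gaps, where $F$ vanishes and $V$ recovers most of what it has lost.

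\begin{theorem}\label{th:nonconv}
Let $0\le\alpha\le1$, $0<\theta\le1/2$, and
$$0<b<\frac{1+\alpha}{\alpha+\theta},\qquad0<a<\frac{2+\alpha}{2+2\alpha+\theta}.$$
There are a compactly supported $C^{1,\alpha}$ field $F$ on $\RR^2$ and a $C^1$ strict Lyapounov function $V$, satisfying $(H_\theta)$ at every point, such that:
\begin{description}
\item[(i)] some bounded $X$ with $\eps_X(t)=O(t^{-b})$ has the unit circle as limit set;
\item[(ii)] for $\gamma_n=n^{-a}$ and some uniformly bounded martingale differences $(U_n)$, the sequence $(x_n)$ is bounded, and with positive probability its limit set is the unit circle.
\end{description}
\end{theorem}
\prf The inequalities are strict, so we may assume $\alpha>0$. Choose $1<\beta<1/\theta$ close to $1/\theta$, and $0<\delta<\beta-1$ small, so that
\begin{equation}\label{eq:par}
b\le\frac{\beta(1+\alpha)}{1+\alpha\beta},\qquad\frac a{1-a}\le\frac{\beta(2+\alpha)}{1+\alpha\beta+2\delta}.
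\end{equation}

{\em The field.} Let $z=\|x\|^2-1$ and let $\phi$ be the polar angle. The map
$$x(u,v)=\sqrt{1+e^{v-u}}\,(\cos u,\sin u),\qquad u>0,\ |v|<3,$$
is a diffeomorphism onto a spiral strip, on which $z=e^{v-u}$. Its derivative in $u$ is the smooth field $\zeta=\partial_\phi-z\partial_z$.

Let $u_j=\log j$ and $d_j=j^{-\beta}$, and let $j_0$ be large. For $j>j_0$, the interval $I_j=[u_{j-1}+d_{j-1},u_j]$ has length of order $1/j$. Writing it as $[u',u'']$, put on it
$$f(u)=\Big(\frac{(u-u')(u''-u)}{u''-u'}\Big)^{1+\alpha},\qquad w(u)=\lambda(u''-u).$$
Let $f=0$ elsewhere. Extend $w$ smoothly across the gaps, with $w=0$ for $u\le u_{j_0}$, $|w|\le C\lambda e^{-u}$ and $|w'|\le Ce^{(\beta-1)u}$. Let $\chi\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On the strip set
$$F=\chi(2v)f(u)\zeta,\qquad W=z+\chi(v)w(u),$$
and off it set $F=0$ and $W=z$. Finally let $V={\rm sgn}(W)|W|^{1/\theta}$.

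At a point with $z>0$ we have $F=O(z^{1+\alpha})$ and $DF=O(z^\alpha)$, and the H\"older constant of $DF$ on the ball of radius $cz$ around it is bounded. So $F$ is $C^{1,\alpha}$.

For small $\lambda>0$, we have $|W-z|\le|z|/2$, and $\partial_zW\ge1/2$ off the unit circle and the origin. Near the circle $\nabla V=O(|z|^{1/\theta-\beta})$, so $V$ is $C^1$. There we also have $\|\nabla V\|\ge c|V|^{1-\theta}$. The only other critical point is the origin, which is nondegenerate. Hence the \L ojasiewicz inequality holds at every point.

Where $F\ne0$, we have $W>0$, $\langle\nabla W,\zeta\rangle=-z-\lambda$ and $\|\nabla W\|\le C$. So $V$ is a strict Lyapounov function and the angle condition holds globally.

{\em Proof of (i).} Let $X(t)=x(u(t),0)$, where $\dot u=f(u)+e^{-\beta(1+\alpha)u}$ and $u(0)=u_{j_0}$. The time needed to cross $[u_{j-1},u_j]$ is at most
$$Cd_j^{-\alpha}+C\int_0^\infty\frac{ds}{s^{1+\alpha}+d_j^{1+\alpha}}=O(j^{\alpha\beta}).$$
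Thus $t\le Ce^{(1+\alpha\beta)u(t)}$, and $X$ accumulates on the whole circle. By (\ref{eq:par}), $\|\dot X-F(X)\|=O(t^{-b})$, and (\ref{eq:equiv}) concludes.

{\em Proof of (ii).} Start at $x(u_{j_0}+2d_{j_0},0)$ and take $\gamma_{n+1}U_{n+1}=\xi_{n+1}\zeta(x_n)$, with real $\xi_n$ defined as follows. Durations are measured in the time $\tau_n$.

For $j>j_0$, {\em stage} $j$ follows stage $j-1$ and ends when $u\ge u_j+2d_j$. During it we first wait, with $\xi=0$, until $u\ge u_j-d_j$. Then we run a {\em trial}, in which
$$\xi_{n+1}=\pm\big(\gamma_{n+1}d_j^{2+\alpha}\big)^{1/2}$$
with independent fair signs. The trial stops when the sum of its $\xi$'s leaves $]-4d_j,4d_j[$, or when the stage ends. Waiting and trials are repeated until the stage ends. We {\em abort}, and set $\xi=0$ forever, if a trial lasts more than $j^\delta d_j^{-\alpha}$, or if more than $j^\delta$ trials of stage $j$ exit downward. After aborting, $(x_n)$ stays bounded because $F$ has compact support.

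We first make deterministic estimates, valid for large $j_0$ as long as we have not aborted and $|v|\le1/2$. A step in stage $j$ has the form $x\mapsto x+h\zeta(x)$, with $h=\gamma f(u)+\xi$. It changes $u$ by $h+O(h^2)\ge\gamma f/2+\xi-C\xi^2$, and it changes $v$ by $O(jh^2)$.

During a trial $|\xi|=o(d_j)$ and $\sum\xi^2\le2j^\delta d_j^2=o(d_j)$. So $u$ stays above $u_j-6d_j$, and an upward exit ends the stage. Hence there are at most $j^\delta+1$ trials. While we wait, each step is a small fraction of the distance to $\partial I_j$. Comparing with $\int du/f$, a waiting period therefore lasts $O(d_j^{-\alpha})$. Consequently $\tau_n\le Cj^{1+\alpha\beta+2\delta}$ in stage $j$, and by (\ref{eq:par})
$$\gamma_{n+1}\ge c(1+\tau_n)^{-a/(1-a)}\ge c\,d_j^{2+\alpha}.$$
So $(U_n)$ is uniformly bounded.

Summing the increments of $u$ over stage $j$ gives $\sum\gamma f=O(1/j+j^\delta d_j)=O(1/j)$. As $f=O(j^{-1-\alpha})$, the variation of $v$ in this stage is $O(j^{-1-\alpha}+j^{1+2\delta-2\beta})$. This is summable, so for large $j_0$ the bound $|v|\le1/2$ persists unless we abort.

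It remains to bound the probability of aborting. By symmetry, a trial exits downward with conditional probability at most $1/2$. By optional stopping for the square of the sum of its $\xi$'s, its expected remaining duration is always at most $Cd_j^{-\alpha}$. Iterating Markov's inequality, it lasts more than $j^\delta d_j^{-\alpha}$ with conditional probability at most $Ce^{-cj^\delta}$. So we abort with probability at most
$$\sum_{j>j_0}\big(2^{-j^\delta}+Cj^\delta e^{-cj^\delta}\big),$$
which is less than $1$ for large $j_0$. If we never abort, $u\to\infty$ by steps tending to $0$, while $|v|\le1/2$. The limit set is then the unit circle. \qed

\paragraph{Proof of Theorem \ref{th:illustr2}} Apply Theorem \ref{th:nonconv} with $\alpha=1$ and $\theta$ so small that $a<3/(4+\theta)$. \qed

\end{document}
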